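# Modified Lagrangian Decomposition for Separable Convex Problems: Attracting Cycles and a Convergent Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The φ-SALA method splits a separable convex program into smooth subproblems, built from a transformation φ in a class Φ of nonlinear rescaling functions. We show that the convergence theorem of Hamdi and Mukheimer for this method fails for every φ ∈ Φ and every penalty parameter. We then modify the multiplier and allocation updates, using constant steps that depend only on φ. Suppose that a saddle point exists, that the subproblems are solved exactly, and that the solution set is bounded or a proximal term is used. For every φ ∈ Φ and every penalty parameter, the whole multiplier sequence then converges, and suitable primal averages have objective and feasibility errors $o(1/k)$. With the proximal term, the whole primal sequence converges too. Under an error bound, convergence is linear.

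## 1. Introduction

Many large convex models consist of subsystems that interact only through a few shared resources. A resource allocation method gives each subsystem a share, lets the subsystems optimize in parallel, and then revises the shares and their prices. The separable augmented Lagrangian algorithm (SALA) [1] does this with a quadratic penalty. For inequality constraints that penalty is not twice differentiable, which is inconvenient for Newton's method. Hamdi [3] therefore replaced it by a nonlinear rescaling transformation φ [2], obtaining the φ-SALA method.

The main theorem of Hamdi and Mukheimer [4, Theorem 4.7] concerns $C^2$ convex problems with a Slater point and a nonempty bounded solution set. It asserts that, for φ in a class Φ recalled below, all limit points of φ-SALA are primal-dual solutions, and that the primal and dual values converge to the optimum.

Our first result is that this assertion is false. For every φ ∈ Φ and every penalty parameter, the method has an attracting cycle of infeasible points on a smooth, strongly convex problem with linear constraints (Theorem 3.2). A stronger theorem therefore requires a change in the algorithm.

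Our main result, Theorem 4.4, shows that the class Φ, the form of the subproblems and the dynamic scaling can all be retained. It suffices to give each block its own multipliers and to change the coordination step. Assume that a saddle point exists, and that the solution set is bounded or a proximal term is added. With exact subproblem solutions we obtain:

(i) convergence of the whole multiplier and allocation sequences and, with the proximal term, of the whole primal sequence, without smoothness of the data or a Slater point;

(ii) objective and feasibility errors $O(1/k)$ for ordinary averages and $o(1/k)$ for tail averages;

(iii) linear convergence under an error bound, which holds for all convex piecewise linear-quadratic problems with affine constraints.

The step size depends only on φ, and the coordination can be carried out on any connected network.

The closest earlier method with smooth subproblems is that of Auslender and Teboulle [5]. It combines the Chen–Teboulle scheme [6] with the logarithmic-quadratic kernel [7], and converges when primal and dual solutions exist. Splitting methods with that kernel also have ergodic $O(1/k)$ rates [8]; see [9] for several blocks and [10] for other proximal distances. These analyses rest on a three-point inequality for the kernel. The inequality of [7] fails within Φ, already for the log-sigmoid transformation (Remark 2.2).

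For the quadratic penalty, Xiong and Xu [11] prove convergence and an ergodic $O(1/k)$ rate with nonlinear coupling constraints. Network versions appear in [12, 13], and a linear rate in [14]. Smooth multiplier methods without decomposition are studied in [15, 16]. Thus $O(1/k)$ and linear rates are known for particular penalties. To our knowledge, no decomposition method was known to converge for the whole class Φ.

Several devices below are borrowed. Predicting and then correcting the allocation follows [6], and the relaxed correction is in the spirit of the hybrid extragradient method [17]. Building counterexamples from cyclically symmetric orbits and convex interpolation follows [18]. For the different Bregman Douglas–Rachford method, cycles were found by Ma and by Lemley; see [19]. The new ingredient of our convergence proof is an energy that contains a running average of past Lagrangian linearizations. It replaces the missing three-point inequality.

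Section 2 gives the scalar estimates for Φ. Section 3 contains the counterexample and the corrected algorithm, and Section 4 the convergence analysis.

## 2. Nonlinear Rescaling Principle

Let Φ be the class of $C^2$ functions $\varphi:\mathbb R\to\mathbb R$ such that, for some $c_0,c_1>0$,

$$
\begin{gathered}
\varphi(0)=0,\qquad \varphi'(0)=1,\qquad \varphi'>0,\qquad \lim_{t\to+\infty}\varphi'(t)=0,\\
-c_1\le\varphi''<0\ \text{ on }\mathbb R,\qquad \varphi''\le-c_0\ \text{ on }(-\infty,0].
\end{gathered}\tag{2.1}
$$

These are properties (P1)–(P7) of [4], with the missing minus sign in (P5) restored. The exponential, logarithmic and log-sigmoid transformations belong to Φ after the usual quadratic continuation to the left [15, 21].

Nonlinear rescaling with dynamic scaling [15, 20, 21] represents a constraint $g\ge0$ with multiplier $u>0$ by the term $-\lambda^{-1}u^2\varphi(\lambda g/u)$. Here $\lambda>0$ is the penalty parameter.

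**Lemma 2.1.** *For each $\varphi\in\Phi$ there are $\gamma\in(0,1]$, $T>0$ and $K\ge1$ such that $\varphi'(T)=\gamma/2$ and*

$$
\begin{gathered}
\varphi'(t)\ge\gamma(1-t),\qquad |1-\varphi'(t)|\le K|t|\qquad(t\in\mathbb R),\\
|t|\le K|1-\varphi'(t)|\qquad(t\le T).
\end{gathered}\tag{2.2}
$$

*Proof.* Take $\gamma=\min\{c_0,\varphi'(1)\}$. The first inequality follows from $\varphi'(t)\ge1-c_0t$ for $t\le0$, from monotonicity on $[0,1]$, and from positivity for $t\ge1$. The number $T$ exists because $\varphi'$ decreases to zero. The quotient $(1-\varphi'(t))/t$ extends to a positive continuous function on $\mathbb R$. It is at most $c_1$ everywhere and at least $c_0$ for $t\le 0$, which gives $K$. □

Fix such constants, put $\eta=1/(200K)$, and choose a step size τ with

$$
0<\tau\le\min\Big\{\frac1{24},\frac1K\Big\},\qquad \varphi'\Big(\frac1{2\tau}\Big)\le\frac{\eta\gamma}{4}.\tag{2.3}
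$$

Every sufficiently small τ qualifies, and (2.3) implies $1/(2\tau)>T$. For $\varphi(t)=1-\exp(-t)$, continued quadratically for $t\le-1/2$, one can take $\gamma=1$, $K=2$ and $\tau=1/24$.

*Remark 2.2.* Put $v=u\varphi'(r/u)$. The three-point inequality of [7] has the form
$$(v-w)r\le\theta\big[(w-u)^2-(w-v)^2\big]\qquad\text{for all }w\ge0,$$
with $\theta>0$. Letting $w\to\infty$ gives $\varphi'(t)\ge1-t/(2\theta)$ for all $t$, so $\varphi'$ must lie above its tangent at zero. The log-sigmoid derivative $1-\tanh(t/2)$ violates this for small $t<0$.

The next lemma holds on all of Φ. We write $t_\pm=\max\{\pm t,0\}$ and
$$\Psi(a,u)=(a-u)^2-\tfrac12(a-2u)_+^2 .$$

**Lemma 2.3.** *Let $u>0$, $a\ge\gamma u$ and $r\in\mathbb R$. Define*

$$
\begin{gathered}
v=u\varphi'(r/u),\qquad e=u-v,\qquad s=\min\{r,u/(2\tau)\},\qquad b=a-u,\\
u^+=u-\tau s,\qquad a^+=(1-\tau)a+\tau v.
\end{gathered}
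$$

*Then:*

(i) $es\ge0$, $\ e^2\le Kes$, $\ \tau s^2\le es$, *and* $|\min\{v,r\}|\le|s|$;

(ii) $a^+\ge\gamma u^+>0$;

(iii) $(a-v)r\ge\frac2\eta v(r-s)-\frac14b^2-Kes$;

(iv) $0\le\Psi(a,u)\le b^2$, *and* $\Psi(a^+,u^+)\le\Psi(a,u)+\tau\big(20Kes-\frac12b^2\big)$.

*Proof.* The numbers $r,s,e$ have the same sign. We distinguish two cases.

*Case I: $r\le Tu$.* Here $s=r$ and $|s|\le K|e|$, so $s^2\le Kes$.

*Case II: $r>Tu$.* Here $s>0$ and $v\le\gamma u/2$, so $e\ge u/2\ge\tau s$.

(i) In both cases $\tau|s|\le|e|$. If $s=r$, then $|e|\le K|s|$ by (2.2). Otherwise $0<e<u\le s$. Finally, $\min\{v,r\}=s$ when $r\le0$, and $0<\min\{v,r\}\le\min\{u,r\}\le s$ when $r>0$.

(ii) We have $u^+\ge u/2$. If $s=r$, then $a^+\ge(1-\tau)\gamma u+\tau\gamma(u-r)=\gamma u^+$. Otherwise $a^+\ge(1-\tau)\gamma u\ge\gamma u/2=\gamma u^+$.

(iii) In Case I, $(a-v)r=es+bs\ge-b^2/4-s^2$, which suffices. In Case II, $(a-v)r\ge\gamma ur/2$. The term $v(r-s)$ vanishes unless $r/u>1/(2\tau)$, and then it is at most $\eta\gamma ur/4$ by (2.3).

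(iv) Put $c=(b-u)_+$. Then $\Psi(a,u)=b^2-c^2/2$ and $0\le c\le b_+$, which gives the first claim. Convexity of $t\mapsto t_+^2$ yields

$$
\frac{\Psi(a^+,u^+)-\Psi(a,u)}{\tau}\le-(2b-c)(b+e)+2\min\{b,u\}\,s+\tau(s-b-e)^2 .
$$

Since $(2b-c)b\ge b^2$ and $|2b-c|\le2|b|$, the first term is at most $-b^2+b^2/8+8Kes$. The second is at most $2|b||s|\le b^2/8+8Kes$ in Case I, and at most $2us\le4es$ in Case II. The third is at most $3\tau(s^2+b^2+e^2)\le b^2/8+4Kes$. Adding these bounds proves (iv). □

## 3. Separable Modified Lagrangian Algorithm

We consider

$$
\min\Big\{F(x)=\sum_{i=1}^pf_i(x_i)\ :\ G_j(x)=\sum_{i=1}^pg_{ij}(x_i)\ge0,\ \ j=1,\dots,m\Big\}.\tag{SP}
$$

The functions $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex, the $g_{ij}$ are finite and concave, and $n=\sum_i n_i$. Let $F^*$ be the optimal value and $X^*$ the solution set. For $w\in\mathbb R^m_+$ put

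$$
L(x,w)=F(x)-\langle w,G(x)\rangle,\qquad d_i(w)=\inf_{x_i}\Big\{f_i(x_i)-\sum_jw_jg_{ij}(x_i)\Big\},
$$

and let $d=\sum_id_i$ and $U^*=\{w\ge0:d(w)=F^*\}$. Our basic assumption is the existence of a saddle point.

**(A0)** $F^*$ is finite, and $X^*$ and $U^*$ are nonempty.

In [4] the data are $C^2$ and the following two conditions, which together imply (A0), are imposed.

**(A1)** $X^*$ is nonempty and bounded.

**(A2)** $G(x)>0$ for some $x$.

We regard $g(x)=(g_{ij}(x_i))$, the allocations and the block multipliers as $p\times m$ matrices with the Frobenius inner product. A single subscript $i$ denotes a row. Let $A$ be the subspace of matrices with zero column sums. For $w\in\mathbb R^m$, let $\mathbf w$ be the matrix with all rows equal to $w$. Thus $\langle\mathbf w,g(x)+y\rangle=\langle w,G(x)\rangle$ for $y\in A$.

Apart from its stopping test, Algorithm 3.2 of [4] is the following.

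**Algorithm 3.1 (φ-SALA).** Given $u^0\in\mathbb R^m_{++}$ and $y^0\in A$, compute

$$
\begin{gathered}
x_i^{k+1}\in\operatorname*{Argmin}_{x_i}\Big\{f_i(x_i)-\sum_j\frac{(u_j^k)^2}{\lambda}\,\varphi\Big(\frac{\lambda(g_{ij}(x_i)+y_{ij}^k)}{u_j^k}\Big)\Big\},\\
\delta_j^k=\frac{G_j(x^{k+1})}{p},\qquad y_{ij}^{k+1}=\delta_j^k-g_{ij}(x_i^{k+1}),\qquad u_j^{k+1}=u_j^k\,\varphi'\Big(\frac{\lambda\delta_j^k}{u_j^k}\Big).
\end{gathered}
$$

**Theorem 3.2.** *For every $\varphi\in\Phi$ and $\lambda>0$ there are strongly convex $C^\infty$ functions $f_1,f_2$ on $\mathbb R^{24}$ such that Algorithm 3.1, applied to*

$$\min\{f_1(x_1)+f_2(x_2):x_1+x_2\ge0\},\qquad g_i(x_i)=x_i,\tag{3.1}$$

*has an attracting cycle of period eight. For a nonempty open set of starting points, every limit point of $\{x^k\}$ is infeasible and $d(u^k)$ does not tend to $F^*$.*

*Proof.* It suffices to treat $\lambda=1$. For general λ, replace $f_i(x)$ by $f_i(\lambda x)/\lambda$.

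By a *scalar cycle* we mean 8-periodic real sequences $u^k>0$, $g_1^k$, $g_2^k$ such that $u^{k+1}=u^k\varphi'(\delta^k/u^k)$, where $\delta^k=(g_1^k+g_2^k)/2$. For such a cycle put

$$
y_i^k=\delta^{k-1}-g_i^{k-1},\qquad r_i^k=g_i^k+y_i^k,\qquad v_i^k=u^k\varphi'(r_i^k/u^k),
$$

and define $C_i\in\mathbb R^7$ by

$$C_{i,l}=\sum_{k=0}^7v_i^k\,(g_i^k-g_i^{k-l}),\qquad l=1,\dots,7 .$$

Multiplying $u,g_1,g_2$ by $t>0$ gives another scalar cycle and multiplies $C_i$ by $t^2$.

*Step 1: a cycle with large multipliers.* Let $(\beta^0,\dots,\beta^7)=(0,1,2,3,4,3,2,1)$, extended periodically, and let $\sigma^k=\beta^{k+1}-\beta^k$. For $\Lambda>0$ set

$$u^k=\Lambda+\beta^k,\qquad g_1^k=g_2^k=u^k(\varphi')^{-1}(u^{k+1}/u^k).$$

This is a scalar cycle with $y=0$ and $v_i^k=u^{k+1}$. As $\Lambda\to\infty$, we have $\delta^k\to\sigma^k/\varphi''(0)$. Hence

$$
C_{i,l}=\sum_k(\beta^{k+1}-\beta^{k+l+1})\delta^k\longrightarrow\frac1{|\varphi''(0)|}\sum_{l'=1}^l\sum_k\sigma^k\sigma^{k+l'}.
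$$

For $l'=1,\dots,7$ the inner sums are $4,0,-4,-8,-4,0,4$. After scaling, $C_1=C_2$ is therefore as close as we wish to

$$(8,\ 8,\ 0,\ -16,\ -24,\ -24,\ -16).\tag{3.2}$$

*Step 2: a cycle with small multipliers.* Prescribe $g_1,g_2$ as in the table. The other rows follow from the definitions.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $g_1^k$ | −1 | −26−ε′ | −26 | −26 | −26 | −10 | 6 | 6 |
| $g_2^k$ | 51 | 26−ε′ | 26 | 26 | 26 | 26 | 18 | 6 |
| $\delta^k$ | 25 | −ε′ | 0 | 0 | 0 | 8 | 12 | 6 |
| $y_1^k=-y_2^k$ | 0 | 26 | 26 | 26 | 26 | 26 | 18 | 6 |
| $r_1^k$ | −1 | −ε′ | 0 | 0 | 0 | 16 | 24 | 12 |
| $r_2^k$ | 51 | −ε′ | 0 | 0 | 0 | 0 | 0 | 0 |

Set $u^2=\varepsilon>0$ and compute $u^3,\dots,u^8=u^0$ and $u^9=u^1$ by the recursion. These numbers do not depend on ε′. They lie in $(0,\varepsilon]$, and $u^1<\varepsilon$. Choose $\varepsilon'>0$ with $u^1\varphi'(-\varepsilon'/u^1)=\varepsilon$, which closes the cycle.

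Since $\varphi'(t)\ge1-c_0t$ for $t\le0$, we have $\varepsilon'\le\varepsilon/c_0$ and $v_1^0\ge c_0$. Every other $v_i^k$ lies in $(0,\varepsilon]$. Consequently
$$(C_{1,l}+C_{2,l})/v_1^0=g_1^0-g_1^{-l}+O(\varepsilon).$$
After scaling, $C_1+C_2$ is as close as we wish to

$$(-7,\ -7,\ 9,\ 25,\ 25,\ 25,\ 25).\tag{3.3}$$

*Step 3: assembling the cycles.* The sum of (3.2) and (3.3) is $(1,1,9,9,1,1,9)$. Fix the two scaled cycles so that the corresponding sum is positive in every entry. Use as the 24 coordinates:

- the eight time shifts of the first cycle;
- the eight time shifts of the second cycle;
- the eight time shifts of the second cycle with the two blocks interchanged.

For the resulting vectors $u^k,g_i^k,y_i^k,v_i^k\in\mathbb R^{24}$, summation over shifts is summation over time. Therefore

$$\langle v_i^k,\ g_i^k-g_i^{k-l}\rangle>0\qquad\text{for all }i,k\text{ and }l=1,\dots,7.\tag{3.4}$$

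*Step 4: interpolation.* Let $h_j^k>0$ be numbers to be chosen in Step 5. For $0<\theta<\min h_j^k$ put

$$
\psi_i^k(x)=\langle v_i^k,x-g_i^k\rangle+\frac\theta2\|x-g_i^k\|^2+\theta\sum_j(h_j^k-\theta)\Big(\sqrt{\theta^2+(x_j-g_{ij}^k)^2}-\theta\Big).
$$

At $g_i^k$ this function has value $0$, gradient $v_i^k$ and Hessian $\operatorname{diag}(h_j^k)$. As $\theta\to0$ it tends pointwise to its first term. By (3.4), for small θ it is negative at the other seven points $g_i^{k'}$.

Let $M$ be the convolution of the maximum function on $\mathbb R^8$ with a smooth, even probability density of small support. Then $M$ is smooth, convex and nondecreasing in each argument, and it commutes with adding a constant to all arguments. It equals the largest argument whenever that argument leads by more than the diameter of the support.

Hence $f_i=M(\psi_i^0,\dots,\psi_i^7)$ is $C^\infty$ and θ-strongly convex, and it coincides with $\psi_i^k$ near $g_i^k$. The equality $\nabla f_i(g_i^k)=v_i^k$ says that $x_i^{k+1}=g_i^k$ is the unique solution of the subproblem at $(u^k,y^k)$. We have obtained an orbit of Algorithm 3.1 of period eight.

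*Step 5: attraction.* The functions $\psi_i^k$ are separable. By the implicit function theorem, near the orbit the iteration is $C^1$ and acts separately on each coordinate $j$. Dropping $j$ and $k$, its linearization is

$$
(h+\kappa_i)\dot g_i=\alpha_i\dot u-\kappa_i\dot y_i,\qquad \dot\delta=\tfrac12(\dot g_1+\dot g_2),\qquad \dot u^+=\alpha\dot u-\kappa\dot\delta,\qquad \dot y_i^+=\dot\delta-\dot g_i .
$$

Here $\dot y_1+\dot y_2=0$, and $(\alpha_i,\kappa_i)$ and $(\alpha,\kappa)$ are the values of $(\varphi'(t)-t\varphi''(t),-\varphi''(t))$ at $t=r_i/u$ and $t=\delta/u$.

Each coordinate has a time $k_0$ at which $r_1=r_2=\delta$. Choose $h^{k_0}=\nu$, $h^{k_0+1}=1/\nu$, and $h^k=1$ at the other six times, and let $\nu\to0$. At time $k_0$ the Jacobian stays bounded and $\dot u^+=\alpha\nu\dot u/(\nu+\kappa)\to0$. At time $k_0+1$ the Jacobian tends to the map $(\dot u,\dot y)\mapsto(\alpha\dot u,0)$. The product of these two Jacobians thus tends to zero, and the other six do not depend on ν. Fix ν small and then θ as in Step 4. The eight-step map has derivative of norm less than one on the orbit, so the orbit attracts a neighbourhood.

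At each time, some shift of the first cycle has an increasing multiplier, hence $\delta_j^k<0$. All eight primal points are therefore infeasible. The optimal multiplier is unique, since it equals $\nabla f_1(x_1^*)$, whereas $u^k$ is not constant on the orbit. As $d$ is continuous, $d(u^k)\not\to F^*$. □

Problem (3.1) satisfies (A1) and (A2). Theorem 4.7 of [4] also names an assumption $A_3$, but none is formulated in that paper. Its proof uses stationarity of the Lagrangian at $(x^{k+1},u^{k+1})$. The subproblems give stationarity only at the block multipliers $v_i^k$, which may differ from $u^{k+1}$.

We now use these block multipliers to steer the allocations. Let $W$ be a symmetric $p\times p$ matrix with

$$0\preceq W\preceq\frac1{2K}I,\qquad\ker W=\operatorname{span}\{\mathbf 1\}.\tag{3.5}$$

One may take $W=(I-\mathbf 1\mathbf 1^\top/p)/(2K)$, or a scaled Laplacian of a connected graph. In the latter case only neighbouring blocks communicate.

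**Algorithm 3.3.**

*Step 1.* Select $\varphi\in\Phi$, $\lambda>0$, $\mu\ge0$, a step τ satisfying (2.3), and $W$ satisfying (3.5). Select $u^{-1}\in\mathbb R^{p\times m}_{++}$, $y^{-1}\in A$ and $\xi^{-1}\in\mathbb R^n$. Set $k=-1$.

*Step 2.* Put $\hat y^k=y^k+\lambda^{-1}Wu^k$. For each block compute

$$
x_i^{k+1}\in\operatorname*{Argmin}_{x_i}\Big\{f_i(x_i)-\sum_j\frac{(u_{ij}^k)^2}{\lambda}\,\varphi\Big(\frac{\lambda(g_{ij}(x_i)+\hat y_{ij}^k)}{u_{ij}^k}\Big)+\frac\mu2\|x_i-\xi_i^k\|^2\Big\},\tag{3.6}
$$

and set $r^k=\lambda(g(x^{k+1})+\hat y^k)$ and $v_{ij}^k=u_{ij}^k\varphi'(r_{ij}^k/u_{ij}^k)$.

*Step 3.* If $k=-1$, set $(u^0,y^0,\xi^0)=(v^{-1},y^{-1},\xi^{-1})$. Otherwise set

$$
\begin{aligned}
u_{ij}^{k+1}&=\max\{u_{ij}^k-\tau r_{ij}^k,\ u_{ij}^k/2\},\\
y^{k+1}&=y^k+\tau\lambda^{-1}Wv^k,\\
\xi^{k+1}&=\xi^k+\tau(x^{k+1}-\xi^k).
\end{aligned}\tag{3.7}
$$

Increase $k$ by one and return to Step 2.

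The multipliers stay positive and the allocations stay in $A$. For $\mu=0$ the variable ξ plays no role, and (3.6) is the subproblem (3.8) of [4]. Its objective is $C^2$ whenever the data are.

**Proposition 3.4.** *If $\mu>0$, or if (A0) and (A1) hold, the subproblems (3.6) have solutions.*

*Proof.* The sum Θ of their objectives is closed, proper and convex. For $\mu>0$ it is strongly convex.

Let $\mu=0$, and write $\Theta=F+\sum\pi_{ij}(g_{ij})$. Each $\pi_{ij}$ is decreasing, with $\pi_{ij}(t)/|t|\to+\infty$ as $t\to-\infty$ and $\pi_{ij}(t)/t\to0$ as $t\to+\infty$. Suppose that Θ is nonincreasing on a ray $x^*+th$, where $x^*\in X^*$ and $h\ne0$.

Along this ray, $F/t$ has a limit in $(-\infty,+\infty]$, and $g_{ij}/t$ has a limit $\alpha_{ij}\in[-\infty,+\infty)$. If $\alpha_{ij}<0$, then $\pi_{ij}(g_{ij})/t\to+\infty$. If $\alpha_{ij}\ge0$, then $g_{ij}$ is nondecreasing on the ray and $\pi_{ij}(g_{ij})/t\to0$. It follows that all $g_{ij}$ are nondecreasing and $F$ is nonincreasing on the ray. The ray then lies in $X^*$, contrary to (A1). So Θ has no direction of recession and attains its minimum [22, Theorem 27.2]. □

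## 4. Convergence Analysis

Throughout this section (A0) holds and the sequences are generated by Algorithm 3.3. Multiplying $f_i$, $g_{ij}$, $y$ and μ by λ reduces the analysis to $\lambda=1$, which we assume in the proofs.

Let $B=W^{1/2}$, and write $y^k=B\zeta^k$ with $\zeta^k\in A$. Define the following elements of $A\times\mathbb R^n$:

$$
\begin{aligned}
\omega^k&=(\zeta^k,\sqrt\mu\,\xi^k),&\qquad \hat\omega^k&=(\zeta^k+Bu^k,\sqrt\mu\,x^{k+1}),\\
q^k&=(Bv^k,\sqrt\mu\,(x^{k+1}-\xi^k)),& \hat q^k&=\hat\omega^k-\omega^k .
\end{aligned}
$$

Put $e^k=u^k-v^k$ and, entrywise, $s^k=\min\{r^k,u^k/(2\tau)\}$. With $z^k=(u^k,\omega^k)$, the update (3.7) reads

$$z^{k+1}=z^k+\tau(-s^k,q^k),\qquad k\ge0.\tag{4.1}$$

Each iteration $k\ge-1$ also determines an affine function on $A\times\mathbb R^n$:

$$\ell_k(\omega)=\langle v^k,r^k\rangle-F(x^{k+1})+F^*+\langle q^k,\omega-\hat\omega^k\rangle.\tag{4.2}$$

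**Proposition 4.1.** *For $x\in\operatorname{dom}F$, $\zeta\in A$ and $k,l\ge-1$,*

$$\ell_k(\zeta,\sqrt\mu\,x)\ge\langle v^k,g(x)+B\zeta\rangle-F(x)+F^*,\tag{4.3}$$

$$\ell_l(\hat\omega^k)\ge\langle v^l,r^k\rangle-F(x^{k+1})+F^*.\tag{4.4}$$

*The closed set $\Gamma=\{\omega:\ell_l(\omega)\ge0\text{ for all }l\ge-1\}$ contains every $(\zeta,\sqrt\mu\,x^*)$ with $x^*\in X^*$ and $g(x^*)+B\zeta\ge0$. Such a ζ exists for each $x^*\in X^*$.*

*Proof.* On the segment from $x^{k+1}$ to $x$, replace $F$ and $g$ in the summed objective of (3.6) by their affine interpolants. Since φ is increasing, this gives a majorant that is exact at the minimizer $x^{k+1}$. Its derivative along the segment is therefore nonnegative there:

$$F(x)-F(x^{k+1})-\langle v^k,g(x)-g(x^{k+1})\rangle+\mu\langle x^{k+1}-\xi^k,x-x^{k+1}\rangle\ge0.\tag{4.5}$$

Because $r^k=g(x^{k+1})+B(\zeta^k+Bu^k)$, this is (4.3), and (4.4) is a special case. The inclusion in Γ follows from (4.3) and $v^l\ge0$. Finally, $B$ maps $A$ onto $A$, so we can choose ζ with $(B\zeta)_{ij}=G_j(x^*)/p-g_{ij}(x_i^*)$. □

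For $k\ge0$ and $w\in\mathbb R^m_+$ put

$$
\begin{gathered}
S_k=\langle e^k,s^k\rangle,\qquad N_k=\langle v^k,r^k-s^k\rangle,\qquad R_k=S_k+\|q^k\|^2+\|\hat q^k\|^2,\\
\Delta_k(w)=L(x^{k+1},w)-F^* .
\end{gathered}
$$

The first three quantities are nonnegative, and $\Delta_k(w)\ge0$ for $w\in U^*$. By Lemma 2.3(i), $\tau\|s^k\|^2\le S_k$ and $\|e^k\|^2\le KS_k$. Thus $\|\hat q^k-q^k\|^2=\|Be^k\|^2\le S_k/2$ by (3.5), and

$$\langle q^k,\hat q^k\rangle\ge\tfrac12\|q^k\|^2+\tfrac12\|\hat q^k\|^2-\tfrac14S_k.\tag{4.6}$$

**Proposition 4.2.** *For $k\ge0$ and $z=(\mathbf w,\omega)$ with $w\ge0$,*

$$\frac{\|z^{k+1}-z\|^2-\|z^k-z\|^2}{2\tau}+\Delta_k(w)+\ell_k(\omega)\le N_k-\frac14R_k.\tag{4.7}$$

*Proof.* We have $\langle w,G(x^{k+1})\rangle=\langle\mathbf w,r^k\rangle\ge\langle\mathbf w,s^k\rangle$ and $\langle v^k,r^k\rangle=N_k-S_k+\langle u^k,s^k\rangle$. By (4.2),

$$\Delta_k(w)+\ell_k(\omega)\le N_k-S_k-\langle q^k,\hat q^k\rangle+\langle u^k-\mathbf w,s^k\rangle+\langle q^k,\omega-\omega^k\rangle .$$

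By (4.1), the last two terms add up to

$$\frac{\|z^k-z\|^2-\|z^{k+1}-z\|^2}{2\tau}+\frac\tau2\big(\|s^k\|^2+\|q^k\|^2\big).$$

Now use $\tau\|s^k\|^2\le S_k$ and (4.6). □

The error $N_k$ comes from constraints whose slack is large compared with their multiplier. It need not be bounded by a multiple of $R_k$, because $\varphi'$ may decay arbitrarily slowly. To absorb it we introduce running averages, which appear only in the analysis:

$$
\begin{aligned}
a^0&=v^{-1},&\qquad a^{k+1}&=(1-\tau)a^k+\tau v^k,\\
\bar\ell_0&=\ell_{-1},& \bar\ell_{k+1}&=(1-\tau)\bar\ell_k+\tau\ell_k .
\end{aligned}
$$

Let $\bar q^k$ be the gradient of $\bar\ell_k$, and let $b^k=a^k-u^k$. Since $a^0=u^0$, Lemma 2.3(ii) gives $a^k\ge\gamma u^k$ for all $k\ge0$. The whole lemma thus applies to every entry at every step. Define

$$
\begin{gathered}
P_k=\bar\ell_k(\omega^k),\qquad H_k=P_k+\|\bar q^k\|^2+\sum_{i,j}\Psi(a_{ij}^k,u_{ij}^k),\\
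E_k(z)=\tfrac12\|z^k-z\|^2+\eta H_k,\qquad D_k=N_k+R_k+\|b^k\|^2+\|\bar q^k\|^2 .
\end{gathered}
$$

**Proposition 4.3.** *Let $z=(\mathbf w,\omega)$ with $w\ge0$ and $\omega\in\Gamma$. For all $k\ge0$ we have $E_k(z)\ge\frac14\|z^k-z\|^2$ and*

$$E_{k+1}(z)+\tau\Big(\Delta_k(w)+\ell_k(\omega)+\frac\eta4D_k\Big)\le E_k(z).\tag{4.8}$$

*Proof.* Since $\bar\ell_k(\omega)\ge0$,
$$P_k\ge\langle\bar q^k,\omega^k-\omega\rangle\ge-\|\bar q^k\|^2-\tfrac14\|\omega^k-\omega\|^2 .$$
Together with $\Psi\ge0$ and $\eta\le1$, this gives the lower bound.

From $\omega^{k+1}=\omega^k+\tau q^k$ we obtain

$$P_{k+1}=(1-\tau)P_k+\tau\ell_k(\omega^k)+\tau\langle\bar q^{k+1},q^k\rangle.\tag{4.9}$$

Averaging (4.4) over $l<k$, with the weights that define $a^k$ and $\bar\ell_k$, gives
$$\bar\ell_k(\hat\omega^k)-\ell_k(\hat\omega^k)\ge\langle a^k-v^k,r^k\rangle .$$
As $\omega^k=\hat\omega^k-\hat q^k$, it follows that

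$$\frac{P_{k+1}-P_k}{\tau}\le-\langle a^k-v^k,r^k\rangle+\langle\bar q^k-q^k,\hat q^k\rangle+\langle\bar q^{k+1},q^k\rangle .$$

Recall that $\bar q^{k+1}=(1-\tau)\bar q^k+\tau q^k$. By Young's inequality and (4.6), the last two terms add up to at most

$$\tfrac12\|\bar q^k\|^2+\|\hat q^k\|^2+(1+\tau)\|q^k\|^2-\langle q^k,\hat q^k\rangle\le\tfrac12\|\bar q^k\|^2+R_k .$$

Lemma 2.3(iii) now yields

$$\frac{P_{k+1}-P_k}{\tau}\le-\frac2\eta N_k+\frac14\|b^k\|^2+KS_k+\frac12\|\bar q^k\|^2+R_k .$$

By convexity, $\|\bar q^{k+1}\|^2-\|\bar q^k\|^2\le\tau(\|q^k\|^2-\|\bar q^k\|^2)$. Adding this and Lemma 2.3(iv), and using $21KS_k+\|q^k\|^2\le21KR_k$, we get

$$\frac{H_{k+1}-H_k}{\tau}\le-\frac2\eta N_k-\frac14\|b^k\|^2-\frac12\|\bar q^k\|^2+22KR_k .$$

Multiply by η and add (4.7). Since $22K\eta\le1/8$, the resulting right side is at most
$$-N_k-\tfrac18R_k-\tfrac\eta4\big(\|b^k\|^2+\|\bar q^k\|^2\big)\le-\tfrac\eta4D_k .\qquad\square$$

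To state the rates, put

$$
\begin{aligned}
\operatorname{err}(x)&=|F(x)-F^*|+\|G(x)_-\|,\\
\rho(x,w)&=\operatorname{dist}(0,\partial_xL(x,w))+\|\min\{w,G(x)\}\| .
\end{aligned}
$$

Linear convergence will use the following error bound.

**(EB)** For each bounded set $Q\subset\mathbb R^n\times\mathbb R^m_+$ there are $\kappa,\varepsilon>0$ such that $\operatorname{dist}((x,w),X^*\times U^*)\le\kappa\rho(x,w)$ whenever $(x,w)\in Q$ and $\rho(x,w)\le\varepsilon$.

Under (A0), this holds when the $f_i$ are piecewise linear-quadratic and the $g_{ij}$ are affine. Indeed, the graph of $\mathcal M(x,w)=\partial_xL(x,w)\times\{\min\{w,G(x)\}\}$ is then a finite union of polyhedra [24, Proposition 12.30], and $\mathcal M^{-1}(0)=X^*\times U^*$. By Robinson's theorem [23], the inverse of such a mapping is locally upper Lipschitz at $0$, which gives (EB).

**Theorem 4.4.** *Assume (A0), and assume that $\mu>0$ or that $X^*$ is bounded. Let $\varphi\in\Phi$ and $\lambda>0$ be arbitrary, and let τ and $W$ satisfy (2.3) and (3.5). Then Algorithm 3.3 is well defined, and the following hold from every starting point.*

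(1) *The sequence $\{y^k\}$ converges. There is $u^\infty\in U^*$ such that $u_i^k\to u^\infty$ and $v_i^k\to u^\infty$ for every block $i$. The sequence $\{x^k\}$ is bounded and its limit points lie in $X^*$. If $\mu>0$, it converges.*

(2) *We have $\operatorname{err}(x^k)\to0$. If $\mu=0$, then $\sum_id_i(v_i^k)\to F^*$. If $d$ is finite on $\mathbb R^m_+$, then $d(u_i^k)\to F^*$ for every $i$.*

(3) *The averages satisfy*

$$\operatorname{err}\Big(\frac1k\sum_{l=1}^kx^l\Big)=O(1/k),\qquad\operatorname{err}\Big(\frac1k\sum_{l=k+1}^{2k}x^l\Big)=o(1/k).$$

(4) *If (EB) holds, then $u^k$, $y^k$, $\operatorname{dist}(x^k,X^*)$ and $\operatorname{err}(x^k)$ converge R-linearly. So does $x^k$ when $\mu>0$.*

*Proof.* The algorithm is well defined by Proposition 3.4. Let $Z=\{(\mathbf w,\omega):w\in U^*,\ \omega\in\Gamma\}$, a nonempty closed set.

*Parts (1) and (2).* Fix $z=(\mathbf w,\omega)\in Z$. All terms in (4.8) are nonnegative. Hence $E_k(z)$ converges, $\{z^k\}$ is bounded, $D_k\to0$ and $\ell_k(\omega)\to0$. In particular $s^k,e^k,q^k,\hat q^k,\bar q^k$ and $b^k$ tend to zero.

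The recursion for $\bar\ell_k$ gives $\bar\ell_k(\omega)\to0$. Therefore $P_k\to0$ and $H_k\to0$, and so

$$\|z^k-z\|\ \text{ converges for every }z\in Z.\tag{4.10}$$

By (4.2) and the definition of $r^k$,

$$
\begin{gathered}
F(x^{k+1})-F^*=N_k+\langle v^k,s^k\rangle-\ell_k(\omega)+\langle q^k,\omega-\hat\omega^k\rangle,\\
G_j(x^{k+1})=\sum_ir_{ij}^k\ge\sum_is_{ij}^k .
\end{gathered}\tag{4.11}
$$

Thus $\operatorname{err}(x^k)\to0$.

Let $z^\infty$ be a limit point of $\{z^k\}$. Since $Bu^k\to0$, it has the form $(\mathbf u^\infty,\omega^\infty)$ with $u^\infty\in\mathbb R^m_+$. The functions $\ell_k$ tend to zero pointwise, because $\ell_k(\omega)\to0$ and $q^k\to0$. Passing to the limit in (4.3) with $\zeta=0$ gives $L(x,u^\infty)\ge F^*$ for all $x$, so $u^\infty\in U^*$.

For fixed $l$, (4.4) gives
$$\ell_l(\hat\omega^k)\ge\langle v^l,s^k\rangle-F(x^{k+1})+F^*,$$
and the right side tends to zero. Hence $\omega^\infty\in\Gamma$. So $z^\infty\in Z$, and (4.10) shows that $z^k\to z^\infty$. This proves the convergence of $u^k$, $v^k$ and $y^k$.

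If $\mu>0$, then $\hat\omega^k\to\omega^\infty$ shows that $x^k$ converges. If $X^*$ is bounded, the closed convex function $\max\{F-F^*,-G_1,\dots,-G_m\}$ has a nonempty bounded level set, so all its level sets are bounded [22, Corollary 8.7.1]. Hence $\{x^k\}$ is bounded. In both cases its limit points are optimal, since $\operatorname{err}(x^k)\to0$ and $F$ is lower semicontinuous.

If $\mu=0$, then (4.5) gives
$$\sum_id_i(v_i^k)=F(x^{k+1})-\langle v^k,g(x^{k+1})\rangle=F^*-\ell_k(0)\to F^* .$$
If $d$ is finite on $\mathbb R^m_+$, it is continuous relative to that set, being closed and concave [22, Theorem 10.2]. Then $d(u_i^k)\to d(u^\infty)=F^*$.

*Part (3).* Fix $u^*\in U^*$ and $\omega\in\Gamma$. Let $V=\{w\ge0:\|w\|\le\|u^*\|+1\}$ and $\chi(x)=\max_{w\in V}L(x,w)-F^*$. Note that $\chi\ge0$.

Taking $w=0$ gives $F(x)-F^*\le\chi(x)$. If $G(x)_-\neq0$, taking $w=u^*+G(x)_-/\|G(x)_-\|$ gives $\|G(x)_-\|\le\chi(x)$. Also $F(x)-F^*\ge-\|u^*\|\,\|G(x)_-\|$. Hence $\operatorname{err}(x)\le(2+\|u^*\|)\chi(x)$.

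Sum (4.8) and use the convexity of $L(\cdot,w)$. For $0\le k<k'$ this gives

$$
\operatorname{err}\Big(\frac1{k'-k}\sum_{l=k+1}^{k'}x^l\Big)\le\frac{2+\|u^*\|}{\tau(k'-k)}\ \max_{w\in V}\big[E_k(\mathbf w,\omega)-E_{k'}(\mathbf w,\omega)\big].\tag{4.12}
$$

Taking $k=0$ and using $E_{k'}\ge0$ proves the first rate. Since $z^k\to z^\infty$ and $H_k\to0$, the sequence $E_k(\mathbf w,\omega)$ converges uniformly in $w\in V$. For $k'=2k$ the maximum in (4.12) therefore tends to zero, which proves the second rate.

*Part (4).* In this part $k$ is large, and $C$ denotes constants independent of $k$. Let $w^k$ be the mean of the rows of $v^k$. By (3.5),
$$\|v^k-\mathbf w^k\|\le C\|Bv^k\|\le C\sqrt{D_k}.$$

By (4.5), $\mu(\xi^k-x^{k+1})$ is a subgradient of $F-\langle v^k,g\rangle$ at $x^{k+1}$. The sum rule applies because the $g_{ij}$ are finite, and their supergradients are bounded on bounded sets. Replacing $v^k$ by $\mathbf w^k$ thus gives $\operatorname{dist}(0,\partial_xL(x^{k+1},w^k))\le C\sqrt{D_k}$. Moreover, by Lemma 2.3(i),

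$$
-\sum_i|s_{ij}^k|\le\min\{w_j^k,G_j(x^{k+1})\}\le\sum_i\min\{w_j^k,(r_{ij}^k)_+\}\le\sum_i\big(|s_{ij}^k|+|w_j^k-v_{ij}^k|\big).
$$

Hence $\rho(x^{k+1},w^k)\le C\sqrt{D_k}$. By (EB) there is $(x^*,u^*)\in X^*\times U^*$, depending on $k$, with

$$\|x^{k+1}-x^*\|+\|u^k-\mathbf u^*\|\le C\sqrt{D_k}.\tag{4.13}$$

The linear system $\zeta\in A$, $B\zeta\ge-g(x^*)$ is consistent by Proposition 4.1. The point $\zeta^k+Bu^k$ violates it by at most $C\sqrt{D_k}$, since $r^k\ge s^k$ and $g$ is Lipschitz on bounded sets. Hoffman's theorem [25] bounds the distance to the solution set of a consistent linear system by a constant times the violation, with a constant independent of the right side. With Proposition 4.1 and $\|\hat q^k\|^2\le D_k$, we conclude that

$$\operatorname{dist}(z^k,Z)^2\le CD_k.\tag{4.14}$$

Let $z_*^k=(\mathbf u_*^k,\omega_*^k)$ be a point of $Z$ nearest to $z^k$. Put $\mathcal E_k=E_k(z_*^k)\ge0$ and $J_k=\mathcal E_k-\mathcal E_{k+1}$. Since $H_{k+1}$ does not depend on $z$, we have $\mathcal E_{k+1}\le E_{k+1}(z_*^k)$. So (4.8) gives

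$$0\le\ell_k(\omega_*^k)+D_k\le CJ_k.\tag{4.15}$$

By (4.14), $\ell_k(\omega^k)\le\ell_k(\omega_*^k)+CD_k$. Inserting this in (4.9) gives

$$(P_{k+1})_+\le(1-\tau)(P_k)_++CJ_k .$$

The definition of $\mathcal E_k$, together with (4.14), (4.15) and $0\le\Psi\le b^2$, gives

$$\eta(P_k)_+\le\mathcal E_k\le\eta(P_k)_++CJ_k .$$

Since $\sum_{l\ge k}J_l\le\mathcal E_k$, summing the first of these relations yields $\tau\sum_{l\ge k}(P_l)_+\le(P_k)_++C\mathcal E_k$. The second then yields $\sum_{l\ge k}\mathcal E_l\le C\mathcal E_k$, where we may take $C>1$.

The tails $\sum_{l\ge k}\mathcal E_l$ therefore shrink by the factor $1-1/C$ at each step. By (4.15), $D_k$ and $\ell_k(\omega_*^k)$ tend to zero R-linearly. The assertions now follow from $\|z^{k+1}-z^k\|+\|\hat\omega^k-\omega^k\|\le C\sqrt{D_k}$, from (4.13), and from (4.11) with $\omega=\omega_*^k$. □

*Remark 4.5.* Under the hypotheses (A1) and (A2) of [4], Theorem 4.4 applies with $\mu=0$, so no proximal term is needed. Part (2) assumes that $d$ is finite for its last assertion because $d$ can equal $-\infty$ arbitrarily close to $U^*$, as in linear programs with free variables.
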